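\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\Lp}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Lipschitz regularized learning converges at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study minimizers of a training loss penalized by the Lipschitz constant, for $n$ samples with Lipschitz labels on an $m$-dimensional manifold. Finlay, Calder, Abbasi and Oberman bounded the squared $L^2$ distance to the continuum minimizer by $(\log n/n)^{1/(m+2)}$, and their method is limited to $n^{-1/m}$. For $m\ge3$ we prove the bound $n^{-2/m}$, uniformly in the regularization parameter, and show that no estimator does better. The labels are scalar or measured in the maximum norm, and the loss has quadratic growth and is either separable or smooth. For separable losses we also obtain a uniform rate, which is optimal up to one logarithm. Examples show that the conditions on the norm and on the growth of the loss cannot be dropped.
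\end{abstract}

\maketitle

\section{Introduction}

This paper determines how fast Lipschitz regularized learning converges to its continuum limit. Let $u_n$ minimize the training loss plus $\lambda$ times the Lipschitz constant, and let $u^\lambda$ solve the same problem with the expected loss. On a data manifold of dimension $m\ge3$ we prove that, with high probability,
\begin{equation}\label{eq:intro}
\|u_n-u^\lambda\|_{L^2}^2\le Cn^{-2/m},\qquad
\|u_n-u^\lambda\|_{L^\infty}\le C\big(\log n+\lambda^{-1/2}\big)\Big(\frac{\log n}{n}\Big)^{1/m},
\end{equation}
where $C$ does not depend on $\lambda$. The first rate is minimax optimal. For fixed $\lambda$, the second is optimal up to the factor $\log n$. We also obtain a rate for the Lipschitz constant of $u_n$, which is the quantity used to certify robustness.

The problem comes from Finlay, Calder, Abbasi and Oberman \cite{FCAO}. Their Theorem 4.8 and Corollary 4.9 bound the two quantities in \eqref{eq:intro} by $(\log n/n)^{1/(m+2)}$ and $(\log n/n)^{1/(m+2)^2}$. The proof rests on a discrepancy estimate over all Lipschitz functions, and they point out that its exponent can be raised to $1/m$. It can be raised no further, as one sees by testing with the distance to the sample. To our knowledge, $n^{-1/m}$ is the best bound previously available for the squared error. Oberman and Calder \cite{OC} also treat a regime in which the penalty is inactive and $u_n$ interpolates the labels. The error is then governed by the spacing of the sample. Our result says that the same is true when the penalty is active and the labels are not fitted.

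Sharp rates have recently been found for the related problem of Lipschitz constrained least squares with noisy labels. For $m\ge3$, Wang \cite{Wang} shows that the worst-case squared $L^2$ error has order $n^{-1/m}$, and Peng \cite{Peng} shows that the worst-case uniform error has order $n^{-1/(2m)}$. With noise, no estimator has worst-case squared error below $n^{-2/(m+2)}$ \cite{Stone}. The rates \eqref{eq:intro} are faster than all of these. They rely on the label being a Lipschitz function of the input. This property is already used in \cite{FCAO}, where the discrepancy estimate is applied to $x\mapsto\ell(u(x),y(x))$.

Our setting is narrower than that of \cite{FCAO}, which leaves the norms and the label space unspecified. We use the Euclidean norm on inputs and the maximum norm on labels. This is the $2,\infty$ norm of the experiments in \cite{FCAO}, and for scalar labels it gives the usual Lipschitz constant. We also ask that the loss vanish quadratically at the correct label and, for vector labels, that it be separable or smooth. The uniform rate is proved in the separable case. Some such restrictions are unavoidable. For the Euclidean norm on labels, we show that the squared error can be as large as $n^{-2/(2m-1)}$, which is close to $n^{-1/m}$. For losses that are only Lipschitz and strongly convex, it can be as large as $n^{-2/(m+2)}$.

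\section{Lipschitz regularization, variational problems, and optimal transport}

Let $X=[0,1]^d$, let $Y=\R^D$ carry a norm $\|\cdot\|_Y$, and write $|\cdot|$ for Euclidean norms. For $u:X\to Y$ set
\[
\Lp(u)=\sup_{x\ne z}\frac{\|u(x)-u(z)\|_Y}{|x-z|}.
\]
Fix a label function $y:X\to Y$, a loss $\ell$ which is convex in its first argument, and $\lambda>0$. To a probability measure $\mu$ on the data manifold $\M\subset X$ we associate the functional
\[
J_\mu[u]=\int\ell(u(x),y(x))\,d\mu(x)+\lambda\Lp(u).
\]
The data $x_1,\dots,x_n$, $n\ge2$, are independent with law $\rho$, and $\rho_n$ is their empirical measure. We denote by $u_n$ any minimizer of $J_n=J_{\rho_n}$ among Lipschitz maps $X\to Y$, and by $u^\lambda$ a minimizer of $J=J_\rho$. In all the cases below, minimizers exist by the Arzel\`a--Ascoli theorem, and strict convexity of the loss determines both $u^\lambda|_\M$ and $\Lp(u^\lambda)$; see \cite[Lemma 4.6]{FCAO}.

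\begin{definition}
A bounded Borel map $r:\M\to\R^D$ is a \emph{residual} for $u$ and $\mu$ if $-r(x)$ is a subgradient of $\ell(\cdot,y(x))$ at $u(x)$ for every $x\in\M$, and
\begin{equation}\label{eq:res}
\int r\cdot\varphi\,d\mu\le\lambda\Lp(\varphi)\quad\text{for all Lipschitz }\varphi:X\to Y,\text{ with equality for }\varphi=u.
\end{equation}
\end{definition}

A map which has a residual minimizes $J_\mu$, since
\[
J_\mu[v]-J_\mu[u]\ge-\int r\cdot(v-u)\,d\mu+\lambda\Lp(v)-\lambda\Lp(u)\ge0.
\]
Related optimality conditions for the constrained problem appear in Krishnan et al.\ \cite{KAP}.

For scalar labels, \eqref{eq:res} says that $u$ is a multiple of a Kantorovich potential for the transport of $r^+\mu$ to $r^-\mu$ with the distance cost. Such potentials are semiconcave away from the targets of the transport, a basic fact in the theory of Monge's problem \cite{EG,CFM}. Semiconcavity is also known to improve the convergence rate of empirical transport costs from $n^{-1/m}$ to $n^{-2/m}$ in high dimensions \cite{MNW,HSM}. Fast rates for the potentials of the quadratic cost are proved in \cite{GMS}.

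We borrow this use of semiconcavity, but those results do not apply here. The two marginals depend on the unknown $u$, and their supports may touch, so the singularity of the distance cost matters. Our main observation is that $r$ is comparable to a Lipschitz function. Mass at $x$ must therefore travel a distance at least $c|r(x)|$ to reach a point where $r$ has the opposite sign. The semiconcavity constant at $x$ is then $C/|r(x)|$, and its singularity is cancelled by the density $|r(x)|$ of the mass. As a result, moving the data a distance $s$ violates the optimality conditions only by $O(s^2)$ on average.

\section{Lipschitz regularization and convergence rates}

\subsection{Generic data measures}

We make three assumptions.
\begin{itemize}
\item[(A1)] $\M$ is a compact smooth $m$-dimensional submanifold, possibly disconnected or with boundary, or is the cube $[0,1]^m$. The measure $\rho$ has a density on $\M$ bounded above and below by positive constants, and $\Lp(y)\le\Lambda$.
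\item[(A2)] $\|\cdot\|_Y$ is the maximum norm.
\item[(A3)] The loss is continuous, $a\mapsto\ell(a,b)-\frac\theta2|a|^2$ is convex for some $\theta>0$, and $0\le\ell(a,b)\le\Theta|a-b|^2$. Moreover, either $\ell$ is \emph{separable}, meaning that $\ell(a,b)=\sum_j\ell_j(a_j,b_j)$ where each $\ell_j$ has these properties, or $\ell$ is \emph{smooth}, meaning that $\nabla_a\ell$ is $\Theta$-Lipschitz in $(a,b)$.
\end{itemize}
In this section (A3) is needed only for $b\in y(X)$. The letters $C,c$ denote positive constants, not necessarily the same at each occurrence, which depend only on $\M$, $d$, $D$, $\Lambda$, $\theta$, $\Theta$ and the bounds on the density. They never depend on $\lambda$ or $n$.

\begin{remark}
For $D=1$ separability is automatic, and $\ell$ need not be differentiable. If $\ell$ is separable and $y$ takes values in $[0,1]^D$, then truncation does not increase $J_\mu$, so our results also hold for minimization over $[0,1]^D$-valued maps. On the probability simplex, the regularized cross entropy of \cite{FCAO} equals
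\[
\sum_{j}\Big[(b_j+\epsilon)\log\frac{b_j+\epsilon}{a_j+\epsilon}+a_j-b_j\Big].
\]
This expression satisfies (A3) once each term is continued outside $0\le a_j\le1$ by its second order Taylor polynomial. Thus we cover cross entropy with outputs in $[0,1]^D$. We also cover two classes with outputs in the simplex, which is then an interval. We do not cover the simplex constraint for three or more classes.
\end{remark}

The following lemma will be applied to both $\rho$ and $\rho_n$.

\begin{lemma}\label{lem:opt}
Assume {\rm(A1)--(A3)}. Let $\mu$ be a probability measure on $\M$, let $u$ minimize $J_\mu$, and put $L=\Lp(u)$. Then $L\le\Lambda$, $|u-y|\le C$, and $u$ has a residual $r$ with the following properties.
\begin{itemize}
\item[(i)] $r_j=g_jf_j$, where $g_j$ is Borel with $c\le g_j\le C$, and $|f_j|+\Lp(f_j)\le C$ on $X$.
\item[(ii)] $\int r_j\,d\mu=0$, and there are measures $\pi_j$ on $\M\times\M$ with marginals $r_j^+\mu$ and $r_j^-\mu$ such that $u_j(x)-u_j(z)=L|x-z|$ for $\pi_j$-a.e.\ $(x,z)$. Moreover $\sum_j\int|x-z|\,d\pi_j\le\lambda$, with equality if $L>0$.
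\item[(iii)] $\|r\|_{L^2(\mu)}\le C\sqrt\lambda$, and $\sqrt\lambda\,(L-\Lp(v))\le C\|u-v\|_{L^2(\mu)}$ for every Lipschitz $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Comparison with $y$ gives $L\le\Lambda$. Since $\ell(a,b)\ge\frac\theta2|a-b|^2$, comparison with a constant gives $\int|u-y|^2d\mu\le C$. As $u-y$ is $C$-Lipschitz, $|u-y|\le C$.

The functional $v\mapsto\int\ell(v,y)\,d\mu$ is convex and continuous on $L^2(\mu;\R^D)$, and its subgradients are the almost everywhere pointwise subgradients \cite{Rock}. The subgradients of the seminorm $\lambda\Lp$ at $u$ are the linear functionals which it dominates, with equality at $u$. The sum and chain rules for continuous convex functions \cite[Ch.~I, \S5]{ET}, applied on the space of Lipschitz maps, therefore give a residual, after a modification on a null set.

(i) For a smooth loss take $f=-\nabla_a\ell(u,y)$ and $g_j=1$. For a separable loss take $f=y-u$. If $p$ is a subgradient of $\ell_j(\cdot,b)$ at $a$, then
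\[
\theta(a-b)^2\le p(a-b)\le\ell_j(2a-b,b)\le4\Theta(a-b)^2,
\]
and $p=0$ when $a=b$. Hence we may take $\theta\le g_j\le4\Theta$.

(ii) Constant test functions in \eqref{eq:res} give $\int r_j\,d\mu=0$. By the Kantorovich--Rubinstein theorem \cite[Theorem 1.14]{Villani}, there is a measure $\pi_j$ with the stated marginals such that
\[
\lambda_j:=\int|x-z|\,d\pi_j=\sup\Big\{\int r_j\varphi\,d\mu:\ \varphi:X\to\R,\ \Lp(\varphi)\le1\Big\}.
\]
By (A2), the components of a test function in \eqref{eq:res} can be chosen independently, so $\sum_j\lambda_j\le\lambda$. Consequently
\[
\lambda L=\sum_j\int(u_j(x)-u_j(z))\,d\pi_j\le L\sum_j\lambda_j\le\lambda L,
\]
and equality holds throughout.

(iii) Taking $\varphi=f$ in \eqref{eq:res} gives $\int|r|^2d\mu\le C\lambda$. Also $\lambda(L-\Lp(v))\le\int r\cdot(u-v)\,d\mu$, and we apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Lipschitz labels lead to fast rates}

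Put $q=\max\{m,2\}$ and
\[
\eps_n=\begin{cases}n^{-1/2},&m=1,\\ n^{-1/2}\log n,&m=2,\\ n^{-1/m},&m\ge3.\end{cases}
\]
Our main results are the following.

\begin{theorem}\label{thm:L2}
Assume {\rm(A1)--(A3)}, and let $\lambda>0$ and $t\ge1$. With probability at least $1-e^{-t}$, every minimizer $u_n$ of $J_n$ satisfies
\[
\int_\M|u_n-u^\lambda|^2\,d\rho+\lambda\big(\Lp(u_n)-\Lp(u^\lambda)\big)^2\le Ct^{2/q}\eps_n^2.
\]
For $m\ge3$ the right side is $C(t/n)^{2/m}$.
\end{theorem}

Interpolating between this bound and the Lipschitz bound, as in \cite{FCAO}, would give only $n^{-2/(m(m+2))}$ for the uniform error. A direct argument avoids this loss in the exponent.

\begin{theorem}\label{thm:sup}
Assume {\rm(A1)--(A3)} with a separable loss, and let $\lambda>0$ and $t\ge1$. With probability at least $1-e^{-t}$, every minimizer $u_n$ of $J_n$ satisfies
\[
\|u_n-u^\lambda\|_{L^\infty(\M)}\le C\big(\log n+\lambda^{-1/2}\big)(t+\log n)^{1/q}\eps_n.
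\]
\end{theorem}

Integrating the tails gives bounds in expectation, which should be compared with Theorem \ref{thm:lower}.

\begin{corollary}\label{cor:exp}
Let $m\ge3$, and select $u_n$ measurably. Under the respective hypotheses of Theorems \ref{thm:L2} and \ref{thm:sup},
\[
\E\|u_n-u^\lambda\|_{L^2(\rho)}^2\le Cn^{-2/m},\qquad
\E\|u_n-u^\lambda\|_{L^\infty(\M)}\le C\big(\log n+\lambda^{-1/2}\big)\Big(\frac{\log n}n\Big)^{1/m}.
\]
\end{corollary}

The proofs are carried out in coordinates. Choose finitely many smooth embeddings $[0,1]^m\to\M$ whose images cover $\M$, and extend each to a map $\R^m\to\R^d$ with bounded first and second derivatives. Let $\Omega$ be the disjoint union of these cubes, and let $\Phi:\Omega\to\M$ be the resulting map. We lift $\rho$, the data, and measures on $\M\times\M$ by choosing preimages independently and uniformly at random. The lifted data are independent, and their law has a Lebesgue density between $c$ and $C$ on $\Omega$. We keep the same names for lifted objects, and write $\varphi(\xi)$ for $\varphi(\Phi(\xi))$. The set $B_s(\xi)$ consists of the points in the same cube as $\xi$ at distance at most $s$ from it. Finally, $\|\cdot\|$ and $\|\cdot\|_n$ are the norms of $L^2(\rho)$ and $L^2(\rho_n)$.

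We need two lemmas. The first transports $\rho$ to the sample, and controls the displacement of each starting point.

\begin{lemma}\label{lem:match}
Let $g:\Omega\to[c,C]$ be a deterministic Borel function. There are functions $\kappa,R:\Omega\to[0,C]$ and a Markov kernel $K$ on $\Omega$, all depending on the data, such that $K(\xi,\cdot)$ is concentrated on $B_{R(\xi)}(\xi)$, $|\kappa-1|\le R$, and
\begin{equation}\label{eq:match}
\int\varphi\,g\,d\rho_n=\int\kappa\,(K\varphi)\,g\,d\rho\qquad\text{for all bounded Borel }\varphi.
\end{equation}
For every $\xi\in\Omega$ and $t>0$,
\[
\P\big(R(\xi)>t^{1/q}\eps_n\big)\le Ce^{-ct},\qquad \P\big(\sup R>t^{1/q}\eps_n\big)\le Cne^{-ct}.
\]
\end{lemma}

For the rest of this section, $u=u^\lambda$, $L=\Lp(u)$ and $L_n=\Lp(u_n)$, and $r,f_j,g_j,\pi_j$ are given by Lemma \ref{lem:opt} with $\mu=\rho$. The \emph{defect}
\[
G_j(\xi,\zeta)=L|\Phi(\xi)-\Phi(\zeta)|-u_j(\xi)+u_j(\zeta)
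\]
is nonnegative and vanishes $\pi_j$-almost everywhere. The second lemma says that, on average, it vanishes to second order. Write
\[
\omega_s(\chi)=\sup_{|v|\le s}\int|\chi(\xi+v)-\chi(\xi)|\,d\xi,
\]
where the integral is over those $\xi\in\Omega$ for which $\xi+v$ lies in the same cube.

\begin{lemma}\label{lem:defect}
There are deterministic Borel functions $H_j:\Omega\times(0,\infty)\to[0,\infty)$ such that, for $\pi_j$-a.e.\ $(\xi,\zeta)$ and all $s,s'>0$,
\begin{equation}\label{eq:defect}
G_j(\xi',\zeta')\le H_j(\xi,s)+H_j(\zeta,s')\qquad\text{for }\xi'\in B_s(\xi),\ \zeta'\in B_{s'}(\zeta).
\end{equation}
For every bounded Borel $\psi\ge0$,
\begin{equation}\label{eq:hess}
\int\psi\,|f_j|\,H_j(\cdot,s)\,d\rho\le Cs^2\int\psi\,d\rho+Cs\big(\omega_{s/2}(f_j^+\psi)+\omega_{s/2}(f_j^-\psi)\big).
\end{equation}
In particular, $\int|f_j|\,H_j(\cdot,s)\,d\rho\le Cs^2$.
\end{lemma}

The lemmas are proved in Appendices \ref{app:match} and \ref{app:defect}. Apply Lemma \ref{lem:match} to each $g_j$, obtaining $\kappa_j,R_j,K_j$. Let $R$ be $\max_jR_j$, rounded up to a number of the form $2^k\eps_n$ with $k\in\{0,1,2,\dots\}$. Then $R$ satisfies the same tail bounds. Since $f_j$ is bounded and Lipschitz, $|\kappa_jK_j(f_j\varphi)-f_jK_j\varphi|\le CR\,K_j|\varphi|$. Hence \eqref{eq:match} gives
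\begin{equation}\label{eq:move}
\int r_j\varphi\,d\rho_n\le\int r_j\,K_j\varphi\,d\rho+C\int R\,K_j|\varphi|\,d\rho.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
Let $w=u_n-u$, so that $|w|+\Lp(w)\le C$, and set
\[
\Err=\int\Big(R(\xi)^2+\sum_j|f_j(\xi)|\,H_j(\xi,R(\xi))\Big)d\rho(\xi).
\]
We first prove the deterministic estimate
\begin{equation}\label{eq:det}
\|w\|^2+\lambda(L_n-L)^2\le C\Err.
\end{equation}
Strong convexity and $J_n[u_n]\le J_n[u]$, followed by \eqref{eq:move} and $K_j|w_j|\le|w_j|+CR$, give
\begin{equation}\label{eq:basic}
\frac\theta2\|w\|_n^2+\lambda(L_n-L)\le\int r\cdot w\,d\rho_n\le\sum_j\int r_jK_jw_j\,d\rho+C\|w\|\Err^{1/2}+C\Err.
\end{equation}
For $\pi_j$-a.e.\ $(\xi,\zeta)$, and all $\xi'\in B_{R(\xi)}(\xi)$ and $\zeta'\in B_{R(\zeta)}(\zeta)$, we have
\begin{align*}
w_j(\xi')-w_j(\zeta')&\le(L_n-L)|\Phi(\xi')-\Phi(\zeta')|+G_j(\xi',\zeta')\\
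&\le(L_n-L)|\Phi(\xi)-\Phi(\zeta)|+C|L_n-L|\big(R(\xi)+R(\zeta)\big)+H_j(\xi,R(\xi))+H_j(\zeta,R(\zeta)).
\end{align*}
Average over $\xi'$ and $\zeta'$ with the kernel $K_j$, integrate against $\pi_j$, and sum over $j$. By Lemma \ref{lem:opt}(ii), the first term on the right contributes at most $\lambda(L_n-L)$. This includes the case $L=0$, where $L_n-L\ge0$. Since $\|r\|\le C\sqrt\lambda$, we obtain
\begin{equation}\label{eq:main}
\sum_j\int r_jK_jw_j\,d\rho\le\lambda(L_n-L)+C\sqrt\lambda\,|L_n-L|\,\Err^{1/2}+C\Err.
\end{equation}
Lemma \ref{lem:opt}(iii), applied to $\rho$ and to $\rho_n$, yields
\begin{equation}\label{eq:LL}
\sqrt\lambda\,|L_n-L|\le C(\|w\|+\|w\|_n).
\end{equation}
Next, $1\le2\kappa_j+4(\kappa_j-1)^2$, so $w_j^2\le4\kappa_jK_j(w_j^2)+CR^2$. By \eqref{eq:match}, this gives $\|w\|^2\le C\|w\|_n^2+C\Err$. Combining it with \eqref{eq:basic}--\eqref{eq:LL}, we find
\[
\|w\|^2+\|w\|_n^2\le C(\|w\|+\|w\|_n)\Err^{1/2}+C\Err.
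\]
Young's inequality and \eqref{eq:LL} now give \eqref{eq:det}.

It remains to bound $\Err$. For each $\xi$ we have $\P(R(\xi)=2^k\eps_n)\le C\exp(-c2^{kq})$. By Minkowski's inequality and the last assertion of Lemma \ref{lem:defect},
\[
\big(\E\,\Err^t\big)^{1/t}\le C\sum_{k\ge0}4^k\eps_n^2\exp(-c2^{kq}/t)\le Ct^{2/q}\eps_n^2.
\]
By Markov's inequality, $\Err$ exceeds $e$ times this bound with probability at most $e^{-t}$.
\end{proof}

For the uniform estimate we test the optimality conditions with an exponential of the error.

\begin{proof}[Proof of Theorem \ref{thm:sup}]
Let $h=C_0(t+\log n)^{1/q}\eps_n$, with $C_0$ so large that $h\ge n^{-1/2}$ and that $\sup R\le h$ with probability at least $1-e^{-t}$. We work on this event. We may assume $h\le1/2$, since $|u_n-u|\le C$. The proof of \eqref{eq:det} applies with the constant $h$ in place of $R$, and gives $|L_n-L|\le C\lambda^{-1/2}h$.

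Fix $j$ and drop it from the notation. Thus $u$, $u_n$, $w$ and $r$ are now scalar, while $L$ and $L_n$ keep their values. It is enough to bound $w$ from above, because reversing all signs leaves $g$, and hence the event, unchanged. Let $L_*=\min\{L,L_n\}$ and
\[
W=\frac{L_*}{L_n}u_n-\frac{L_*}{L}u+\text{const},
\]
with the convention $0/0=0$. Since $\Lp(w-W)\le|L_n-L|$, we can choose the constant so that
\begin{equation}\label{eq:Ww}
W\le w\le W+C\lambda^{-1/2}h.
\end{equation}
For all $\xi,\zeta$ we also have $W(\xi)-W(\zeta)\le(L_*/L)G(\xi,\zeta)\le G(\xi,\zeta)$.

For $0<\beta\le1$, define
\[
\psi=\exp(\beta W^+/h),\qquad\bar\psi=K\psi,\qquad I=\int\psi\,d\rho.
\]
Let $\psi^*(\xi)$ and $\psi_*(\xi)$ be the maximum and minimum of $\psi$ on $B_{2h}(\xi)$. As $W$ is $C$-Lipschitz, $\psi^*\le C\psi_*$. Until $\beta$ is chosen, constants do not depend on it.

\emph{Step 1: the empirical optimality condition.} Let $r^n$ and $\pi^n$ be the $j$th residual and plan of $u_n$ given by Lemma \ref{lem:opt}. For $\pi^n$-a.e.\ $(x,z)$ we have $u_n(x)-u_n(z)=L_n|x-z|$, and so $W(x)\ge W(z)$. It follows that $\int r^n(\psi-1)\,d\rho_n\ge0$. Wherever $\psi>1$ we have $w\ge W>0$, and strong convexity gives $r-r^n\ge\theta w\ge\theta W$. Using \eqref{eq:move} and $\int r\,d\rho=0$, we conclude that
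\begin{equation}\label{eq:step1}
\theta\int W^+(\psi-1)\,d\rho_n\le\int r(\psi-1)\,d\rho_n\le\int r\bar\psi\,d\rho+ChI.
\end{equation}

\emph{Step 2: the continuum optimality condition.} We show that $\int r\bar\psi\,d\rho\le hI$ for small $\beta$. Introduce the nonnegative quantity
\[
S=\int\big(r^+(\psi^*-\bar\psi)+r^-(\bar\psi-\psi_*)\big)\,d\rho,
\quad\text{so that}\quad
\int r\bar\psi\,d\rho+S=\int\big(\psi^*(\xi)-\psi_*(\zeta)\big)\,d\pi.
\]
Let $\xi'$ and $\zeta'$ attain $\psi^*(\xi)$ and $\psi_*(\zeta)$. Then $\psi(\xi')\le\psi(\zeta')\exp(\beta G(\xi',\zeta')/h)$. For $\pi$-a.e.\ $(\xi,\zeta)$ we have $0\le G(\xi',\zeta')\le Ch$. Treating separately the trivial case $\psi(\xi')\le\psi(\zeta')$, and then using \eqref{eq:defect}, we get
\begin{align*}
\psi^*(\xi)-\psi_*(\zeta)&\le\frac{C\beta}h\min\{\psi(\xi'),\psi(\zeta')\}\,G(\xi',\zeta')\\
&\le\frac{C\beta}h\big(\bar\psi(\xi)H(\xi,2h)+\bar\psi(\zeta)H(\zeta,2h)\big).
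\end{align*}
We integrate against $\pi$ and apply \eqref{eq:hess} to $\bar\psi$:
\begin{equation}\label{eq:absorb}
\int r\bar\psi\,d\rho+S\le C\beta\big(hI+\omega_h(f^+\bar\psi)+\omega_h(f^-\bar\psi)\big).
\end{equation}
The last two terms are controlled by $S$. Indeed, if $\eta\in B_h(\xi)$ then $\psi_*(\xi)\le\bar\psi(\eta)\le\psi^*(\xi)$, and the same holds with $\xi$ and $\eta$ exchanged. Hence
\begin{align*}
|(f^+\bar\psi)(\xi)-(f^+\bar\psi)(\eta)|&\le\min\{f^+(\xi),f^+(\eta)\}\,|\bar\psi(\xi)-\bar\psi(\eta)|+Ch\psi(\xi)\\
&\le\big(f^+(\psi^*-\bar\psi)\big)(\xi)+\big(f^+(\psi^*-\bar\psi)\big)(\eta)+Ch\psi(\xi).
\end{align*}
Thus $\omega_h(f^+\bar\psi)\le C(S+hI)$. The same argument with $\bar\psi-\psi_*$ bounds $\omega_h(f^-\bar\psi)$. So the right side of \eqref{eq:absorb} is at most $C\beta(S+hI)$. We fix $\beta$ with $C\beta\le1$, which proves the claim.

\emph{Step 3: conclusion.} Since $\kappa\ge1/2$, \eqref{eq:match} gives $I\le C\int\psi\,d\rho_n$. By \eqref{eq:step1} and Step 2,
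\[
\int W^+(\psi-1)\,d\rho_n\le C_1h\int\psi\,d\rho_n.
\]
Let $A=\max\{4C_1,1/\beta\}$. On the set $\{W\ge Ah\}$ we have $W^+(\psi-1)\ge2C_1h\psi$, so this set carries at most half of $\int\psi\,d\rho_n$. Therefore $\int\psi\,d\rho_n\le2e^{\beta A}$, and $I\le C$. For every $\xi$,
\[
ch^m\psi(\xi)\le\int_{B_h(\xi)}\psi\,d\rho\le C.
\]
Hence $W\le Ch\log(1/h)\le Ch\log n$, and the theorem follows from \eqref{eq:Ww}.
\end{proof}

\section{Lower bounds}

\subsection{Optimality of the rates}

An \emph{estimator} is a function $\hat u$ on $\M$ which depends measurably on the labelled data $(x_i,y(x_i))_{i\le n}$. In the next theorem it may also use $\rho$, $\ell$ and $\lambda$.

\begin{theorem}\label{thm:lower}
Let $D=1$ and $\Lambda>0$, and let $\M$, $\rho$ and $\ell$ satisfy {\rm(A1)} and {\rm(A3)}. There is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, all large $n$, and every estimator $\hat u$,
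\[
\sup_{\Lp(y)\le\Lambda}\E\|\hat u-u^\lambda\|^2\ge cn^{-2/m},\qquad
\sup_{\Lp(y)\le\Lambda}\E\|\hat u-u^\lambda\|_{L^\infty(\M)}\ge c\Big(\frac{\log n}n\Big)^{1/m}.
\]
\end{theorem}

\begin{proof}
We first find a region where changes in $y$ pass unchanged to $u^\lambda$. Choose $p\in\M$, $a>0$, and a Euclidean ball $B$ centred on $\M$, such that $\dist(p,B)\ge3a$ and some point of $\M$ is at distance $a$ from $p$. Let $u_0$ minimize $J$ for the labels $y_0=\Lambda(a-|x-p|)^+$. By truncation we may assume $0\le u_0\le\Lambda a$. Since $\frac\theta2\|u_0-y_0\|^2\le\lambda\Lambda$ and $\Lp(u_0)\le\Lambda$, we have $u_0\to y_0$ uniformly on $\M$ as $\lambda\to0$. Thus $\Lp(u_0)\ge\Lambda/2$ for $\lambda\le\lambda_0$. Replacing $u_0$ by $\min\{u_0,\frac\Lambda2\dist(\cdot,B)\}$ does not change it on the support of $y_0$, and increases neither term of $J$. So we may assume $u_0=0$ on $B$. Its residual $r$ then vanishes on $B\cap\M$.

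Let $\varphi\ge0$ vanish outside $B$, with $\Lp(\varphi)\le\Lambda/2$. Then $y=y_0+\varphi=\max\{y_0,\varphi\}$ is $\Lambda$-Lipschitz, and $u_0+\varphi=\max\{u_0,\varphi\}$ has Lipschitz constant at most $\Lp(u_0)$. Hence $r$ is a residual for $u_0+\varphi$ with the labels $y$, and $u^\lambda=u_0+\varphi$ on $\M$.

The rest is the usual argument with unobserved bumps. For small $h$, the ball $B$ contains at least $ch^{-m}$ disjoint balls of radius $h$ with centres $p_k\in\M$. Each has $\rho$-measure at most $Ch^m$. Take $\varphi=\frac\Lambda2\sum_k\sigma_k(h-|x-p_k|)^+$, with independent uniform $\sigma_k\in\{0,1\}$. If the $k$th ball contains no sample, then $\sigma_k$ is still uniform given the data. On that ball, the conditional expectations of the squared $L^2$ error and of the uniform error are at least $ch^{m+2}$ and $ch$.

For $h=n^{-1/m}$, each ball is empty with probability at least $c$, which gives the first bound. For $h=c(\log n/n)^{1/m}$ with $c$ small, each ball is empty with probability at least $n^{-1/2}$, so the expected number of empty balls tends to infinity. These events are pairwise negatively correlated. By Chebyshev's inequality some ball is empty with probability tending to one, which gives the second bound.
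\end{proof}

Thus the $L^2$ rate is sharp for $m\ge3$. A gap of $(\log n)^2$ remains for $m=2$. We do not know whether the extra factor $\log n$ in the uniform bound of Corollary \ref{cor:exp} is needed.

\subsection{The norm on the labels}

Theorem \ref{thm:L2} is false without (A2), even for the quadratic loss. The example below adapts an idea from the lower bounds of Peng \cite{Peng} and Wang \cite{Wang}: a small, rapidly oscillating target uses up all the available slope, which the empirical minimizer prefers to spend on fitting the sample.

\begin{theorem}\label{thm:euclid}
Let $m\ge3$, let $\rho$ be uniform on $\M=X=[0,1]^m$, let $Y=\R^{2m}$ carry the Euclidean norm, and let $\ell(a,b)=\frac12|a-b|^2$. Fix $\lambda>0$. For every large $n$ there is a smooth $y$ with $|y|+\Lp(y)\le C$ such that, with probability at least $1/2$, every minimizer $u_n$ satisfies
\[
\|u_n-u^\lambda\|^2\ge cn^{-2/(2m-1)}.
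\]
Here $C$ and $c$ depend only on $m$ and $\lambda$.
\end{theorem}

Projection onto a ball containing the labels does not increase $J_\mu$. The example therefore also applies with a compact label space, on which the loss is Lipschitz, as in \cite{FCAO}.

\begin{proof}
Put $h=n^{-2/(2m-1)}$, so that $h^{m-1/2}=1/n$, and let $\delta=c_1\sqrt h$, with $c_1$ chosen below. Identify $Y$ with $\mathbb C^m$, keeping the real inner product. Define $T=30\lambda x_1^2(1-x_1)^2$, where subscripts on $x$ now denote coordinates, and
\[
u=\big(e^{ix_1},\delta e^{ix_2/\delta},\dots,\delta e^{ix_m/\delta}\big),\qquad
r=-\partial_1(T\partial_1u)=\big((T-iT')e^{ix_1},0,\dots,0\big),\qquad y=u+r.
\]
The columns of $\nabla u$ are orthonormal, $\int T\,d\rho=\lambda$, and $\int r\cdot\varphi\,d\rho=\int T\,\partial_1u\cdot\partial_1\varphi\,d\rho$. Hence $r$ is a residual, $u=u^\lambda$, and $\Lp(u)=1$. Note that $|r|^2\le CT$, and that for every $v$
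\begin{equation}\label{eq:expand}
J_n[v]-J_n[u]=\tfrac12\|v-u\|_n^2-\int r\cdot(v-u)\,d\rho_n+\lambda(\Lp(v)-1).
\end{equation}

\emph{Step 1: a competitor.} Place at least $cn$ disjoint boxes with sides $\sqrt h,h,\dots,h$ in $[\frac13,\frac23]^m$. Fix a nonzero $\chi\in C_c^\infty((0,1)^m)$. Let $\Psi$ equal $\pm\alpha h^{3/2}$ times a rescaled copy of $\chi$ on each box, and zero elsewhere. We use the classical inextensional bending of a circle,
\[
v=\big((1-\partial_1\Psi+i\Psi)e^{ix_1},0,\dots,0\big).
\]
In the frame $(ie^{ix_1},e^{ix_1})$, and with $\nabla'=(\partial_2,\dots,\partial_m)$,
\[
\nabla v=\begin{pmatrix}1&\nabla'\Psi\\-\Psi-\partial_1^2\Psi&-\nabla'\partial_1\Psi\end{pmatrix}.
\]
The off-diagonal blocks have norm at most $C\alpha\sqrt h$. For small $\alpha$, the lower right block has norm at most $1/2$. Hence $\Lp(v)\le1+C\alpha^2h$.

Each box has volume $1/n$. With probability at least $c$ it contains exactly one sample, located where $|\partial_1\Psi|\ge c\alpha h$. Changing one sample changes the number of such boxes by at most two. By the bounded differences inequality, there are at least $cn$ of them with probability tending to one. Choose the signs so that every box contributes nonnegatively to $-\int T\partial_1\Psi\,d\rho_n$. Since $r\cdot(v-u)=-T\partial_1\Psi-T'\Psi$, \eqref{eq:expand} gives
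\begin{equation}\label{eq:gain}
J_n[u_n]-J_n[u]\le J_n[v]-J_n[u]\le-c\alpha h+C\alpha^2h+m\delta^2+o(h)\le-c_0h,
\end{equation}
where $c_0>0$, once $\alpha$ and then $c_1$ are fixed small enough.

\emph{Step 2: an anisotropic discrepancy bound.} Let $0<\sigma<1$ and $M\ge1$, and put $a=\sigma h$. Let $e_k$, $k\in\{0,1,\dots\}^m$, be the orthonormal cosine basis of $L^2(\rho)$. The Neumann heat flow for time $a^2$ changes a Lipschitz function $\varphi$ by at most $Ca\Lp(\varphi)$. Expanding the smoothed function in this basis and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:aniso}
\int\varphi\,d(\rho_n-\rho)\le C\sigma h\Lp(\varphi)+Z\big(\|\partial_1\varphi\|^2+Mh\|\nabla\varphi\|^2\big)^{1/2},
\end{equation}
where
\[
Z^2=\sum_{k\ne0}\frac{e^{-2\pi^2a^2|k|^2}}{k_1^2+Mh|k|^2}\Big(\int e_k\,d\rho_n\Big)^2.
\]
Each squared integral has expectation $1/n$. Summing first over $k_1$, by means of $\sum_{k_1\ge0}(k_1^2+b^2)^{-1}\le b^{-2}+2b^{-1}$, gives
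\[
\E Z^2\le\frac Cn\Big(1+\frac{a^{2-m}}{\sqrt{Mh}}+\frac{a^{3-m}\log(1/a)}{Mh}\Big)=CM^{-1/2}\sigma^{2-m}h+o(h).
\]
Given $\sigma$, we can thus fix $M$ so that $Z\le\sigma\sqrt h$ with probability at least $7/8$ for large $n$. By Lemma \ref{lem:match}, with one cube and $g=\kappa=1$, we also have with probability at least $7/8$
\begin{equation}\label{eq:W1}
\sup_{\Lp(\varphi)\le1}\int\varphi\,d(\rho_n-\rho)\le Cn^{-1/m}=o(\sqrt h).
\end{equation}

\emph{Step 3: no minimizer is close to $u$.} For large $n$, the three events above hold together with probability at least $1/2$. Suppose that they hold and that $\|u_n-u\|\le\delta/M$. We derive a contradiction for small $\sigma$ and large $n$. The constants below do not depend on $\sigma$ or $M$.

We have $L_n=\Lp(u_n)\le\Lp(y)\le C$. By \eqref{eq:res} and \eqref{eq:expand},
\[
\int r\cdot(u_n-u)\,d\rho\le\lambda(L_n-1)\le\int r\cdot(u_n-u)\,d\rho_n,
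\]
so \eqref{eq:W1} gives $|L_n-1|\le C\delta/M$. Therefore $w=u_n-L_nu$ satisfies $\|w\|\le C\delta/M$. Since $w$ is $C$-Lipschitz, $\|w\|_{L^\infty}=o(1)$. In the Frobenius norm, $|\nabla u_n|^2\le mL_n^2=L_n^2|\nabla u|^2$. Expanding the square and integrating by parts, we find
\[
\|\nabla w\|^2\le-2L_n\int\nabla u:\nabla w\,d\rho\le\frac C\delta\|w\|+C\|w\|_{L^\infty}\le\frac CM.
\]
Similarly, $|\partial_1w|^2\le2L_n(L_n-\partial_1u\cdot\partial_1u_n)$, and so
\[
\Gamma:=\lambda(L_n-1)-\int r\cdot(u_n-u)\,d\rho=\int T\,(L_n-\partial_1u\cdot\partial_1u_n)\,d\rho\ge c\int|r|^2|\partial_1w|^2\,d\rho.
\]
Thus $\varphi=r\cdot w$ satisfies $\Lp(\varphi)\le C$, $\|\partial_1\varphi\|^2\le C(\Gamma+h)$ and $\|\nabla\varphi\|^2\le C/M$. By \eqref{eq:expand}--\eqref{eq:W1},
\[
c_0h+\Gamma\le\int\big(\varphi+(L_n-1)\,r\cdot u\big)\,d(\rho_n-\rho)\le C\sigma(\Gamma+h)+o(h).
\]
This is impossible if $\sigma$ is small and $n$ is large. Hence $\|u_n-u\|^2>c_1^2h/M^2$.
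\end{proof}

\subsection{The growth of the loss}

The constant $\Theta$ in Theorem \ref{thm:L2} cannot be replaced by the Lipschitz constant of the loss, even for scalar labels.

\begin{proposition}
Let $\M=X=[0,1]^m$ and $D=1$. For every large $n$ there are $\lambda>0$, a $2$-Lipschitz $y:X\to[0,1]$, and a loss $\ell\ge0$ with the following properties. The loss is $1$-strongly convex, is $C$-Lipschitz on $[0,1]^2$, and vanishes exactly on the diagonal. For every estimator $\hat u$ there is a density $\frac12\le\rho\le2$ such that $\E\|\hat u-u^\lambda\|^2\ge cn^{-2/(m+2)}$. Here $C$ and $c$ depend only on $m$.
\end{proposition}

\begin{proof}
For small $\delta$, take at least $c\delta^{-m}$ disjoint balls of radius $2\delta$ in $X$, grouped in pairs. On the ball with centre $p_k$ write $s=|x-p_k|/\delta$, and set
\[
y=2\delta(1-s)^+,\qquad u_\tau=\delta(\tau_k-s)^+.
\]
Both functions vanish outside the balls. In each pair, one ball has $\tau_k=4/3$ and the other has $\tau_k=5/3$. Then $|y-u_\tau|\le2\delta/3$, and $y-u_\tau$ changes from positive to negative at $s=2-\tau_k\in\{\frac13,\frac23\}$. Fix a smooth $\chi:\R\to[0,\frac12]$ of compact support such that $\chi(y/\delta)$ is supported in the regions $\{s<\frac13\}$ and $\{\frac23<s<1\}$, and has equal positive Lebesgue integrals over them. Let
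\[
\ell(a,b)=\tfrac12(a-b)^2+\max\big\{\chi(b/\delta)|a-b|,\ |a-b|-\delta\big\}.
\]
The first entry attains the maximum only where $|a-b|\le2\delta$, so $\ell$ has the stated properties.

The function $\sigma=\chi(y/\delta)\sgn(y-u_\tau)$ does not depend on $\tau$, and has integral zero over each ball. With $r=y-u_\tau+\sigma$, the function $-r$ is a subgradient of the loss at $u_\tau$. Let $\rho_\tau=1+t_k\sigma$ on the $k$th ball, and $\rho_\tau=1$ elsewhere, where $t_k$ is chosen so that $r\rho_\tau$ has integral zero over that ball. Since $r\sigma\ge\sigma^2$, we have $|t_k|\le C\delta$. In each ball, $r^+\rho_\tau$ can be transported to $r^-\rho_\tau$ outward along radii, on which $u_\tau$ decreases with slope one. Hence $r$ is a residual for $u_\tau$ and $\rho_\tau$, with $\lambda=\int ru_\tau\rho_\tau\,dx>0$. Because of the pairing, $\lambda$ does not depend on $\tau$.

Exchanging the two values of $\tau_k$ in one pair changes $u^\lambda=u_\tau$ by at least $c\delta^{m+2}$ in squared $L^2$ norm on that pair. It changes $\rho_\tau$ by at most $C\delta^{m+2}$ in squared Hellinger distance, and leaves $y$ unchanged. For $\delta=cn^{-1/(m+2)}$, the two laws of the data are within $1/2$ in total variation. Assouad's lemma \cite[Theorem 2.12]{Tsy} sums the resulting two-point bounds over the pairs, and gives a worst-case risk of at least $c\delta^{-m}\delta^{m+2}=c\delta^2$.
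\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:match}}\label{app:match}

We localize the dyadic construction of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, in the form given to it by Garc\'ia Trillos and Slep\v cev \cite{GTS}. We use the following case of \cite[Theorem 1.2]{GTS}: if two measures on the unit cube have equal mass and densities $p_1,p_2$ with values in $[1/A,A]$, then they have a coupling which moves no point farther than $C(A,m)\|p_1-p_2\|_{L^\infty}$.

\begin{proof}[Proof of Lemma \ref{lem:match}]
We treat each cube of $\Omega$ separately. Let $\Q_k$ be its partition into dyadic cubes of side $2^{-k}$, and let $N$ be the largest integer with $2^{Nm}\le n$. Put
\[
a(Q)=\frac{\int_Qg\,d\rho_n}{\int_Qg\,d\rho},\qquad\mu^k=\sum_{Q\in\Q_k}a(Q)\,g\rho|_Q.
\]
Let $\kappa\le C$ be the value of $a$ on the whole cube, so that $\mu^0=\kappa g\rho$. For $Q\in\Q_k$ let $\alpha(Q)=\min\{1,\max_{Q'}|a(Q')-1|\}$, where $Q'$ runs over the children of $Q$.

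The measures $\mu^k|_Q$ and $\mu^{k+1}|_Q$ have equal mass, and can be coupled with displacement at most $C_12^{-k}\alpha(Q)$, where $C_1\ge1$. If $\alpha(Q)>1/2$, any coupling will do. Otherwise their densities lie in $[c,C]$ and differ by at most $C\alpha(Q)$, and we apply the quoted theorem after rescaling. Finally, couple $\mu^N|_Q$ with $g\rho_n|_Q$ for each $Q\in\Q_N$. Disintegrate all these couplings, leaving the points of exceptional null sets fixed. This gives a Markov chain $\xi^0=\xi,\xi^1,\dots,\xi^{N+1}$, and the law $K(\xi,\cdot)$ of $\xi^{N+1}$ satisfies \eqref{eq:match}. After time $k$, the chain stays in the cube of $\Q_k$ containing $\xi^k$.

Let $\alpha_i(\xi)$ be the maximum of $\alpha$ over the cube of $\Q_i$ containing $\xi$ and its neighbours, at most $3^m$ cubes in all. Set
\[
S_k(\xi)=C_1\sum_{i<k}2^{-i}\alpha_i(\xi).
\]
Suppose that $k\le N$ and $S_k(\xi)\le2^{-k}$. By induction, $|\xi^i-\xi|\le S_i(\xi)\le2^{-k}$ for $i\le k$. Hence $|\xi^{N+1}-\xi|\le(1+\sqrt m)2^{-k}$. If $k\ge1$, then also $|\kappa-1|\le\alpha_0(\xi)\le2^{-k}$. We may therefore take $R(\xi)=C_22^{-k(\xi)}$, where $k(\xi)$ is the largest $k\le N$ with $S_k(\xi)\le2^{-k}$. The value $k=0$ always qualifies.

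By Bernstein's inequality, $\P(\alpha_i(\xi)>\tau)\le C\exp(-cn2^{-im}\tau^2)$ for $0<\tau\le1$, and the probability is zero for larger $\tau$. By the triangle inequality, $S_k(\xi)$ has sub-Gaussian norm at most $Cn^{-1/2}\sum_{i<k}2^{i(m/2-1)}$. Evaluating this sum in the cases $m=1$, $m=2$ and $m\ge3$ gives, for $k\le N$,
\[
\P\big(R(\xi)>C_22^{-k}\big)\le\P\big(S_k(\xi)>2^{-k}\big)\le2\exp\big(-c(2^{-k}/\eps_n)^q\big).
\]
Since $R\le C_2$ and $2^{-N}\le C\eps_n$, this implies the first tail bound. The second follows by a union bound, because $R$ is constant on each of the at most $n$ cubes of $\Q_N$.
\end{proof}

\section{Proof of Lemma \ref{lem:defect}}\label{app:defect}

\begin{proof}[Proof of Lemma \ref{lem:defect}]
We drop the index $j$. The set $Z=\{z\in\M:f(z)\le0\}$ is compact, and it is nonempty because $\int r\,d\rho=0$. Define
\[
U(x)=\min_{z\in Z}\big\{u(z)+L|x-z|\big\},\qquad x\in\R^d.
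\]
Then $U\ge u$ on $\M$, with equality on $Z$. By Lemma \ref{lem:opt}(ii), equality also holds $\rho$-almost everywhere on $\{f>0\}$. By continuity, $U=u$ on $\M$. Since $f$ is Lipschitz,
\begin{equation}\label{eq:far}
\dist(x,Z)\ge cf(x)\qquad\text{for }x\in\M.
\end{equation}

Fix a cube $Q$ of $\Omega$. Let $F=U\circ\Phi$, a $C$-Lipschitz function on $\R^m$, and let $F_s(\xi)$ be its average over the full Euclidean ball of radius $2s$ about $\xi$. For $\xi\in Q$ with $f(\xi)>0$, define
\[
H(\xi,s)=2^m\big(F(\xi)-F_s(\xi)\big)+\frac{C_2s^2}{f(\xi)},
\]
where $C_2$ is a large constant. Where $f<0$, define $H$ in the same way from $(-u,-f)$. Where $f=0$, set $H=0$.

\emph{Proof of \eqref{eq:defect}.} Write $x,z,x',z'$ for the images of $\xi,\zeta,\xi',\zeta'$ under $\Phi$. For $\pi$-a.e.\ pair we have $f(x)>0>f(z)$ and $u(x)-u(z)=L|x-z|$. Let $e=(x-z)/|x-z|$. The inequality
\[
|a+b|\le|a|+\frac{a\cdot b}{|a|}+\frac{|b|^2}{2|a|},\qquad a\ne0,
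\]
shows that $G(\xi',\zeta')\le P+P'$, where
\[
P=u(x)+Le\cdot(x'-x)-u(x')+L\frac{|x'-x|^2}{|x-z|},
\]
and $P'$ is the same expression for $-u$, with $(x,x')$ and $(z,z')$ exchanged. By symmetry, it suffices to show $P\le H(\xi,s)$.

Let $c_1$ be a small constant. Suppose first that $s>c_1f(\xi)$. By \eqref{eq:far}, both $|P|$ and $|F(\xi)-F_s(\xi)|$ are at most $Cs^2/f(\xi)$. So $H(\xi,s)\ge\max\{P,0\}$ for large $C_2$.

Suppose now that $s\le c_1f(\xi)$, and let $B$ be the Euclidean ball of radius $2s$ about $\xi$. By \eqref{eq:far}, $\dist(\Phi(\cdot),Z)\ge cf(\xi)$ on $B$. Hence the functions $u(\tilde z)+L|\Phi(\cdot)-\tilde z|$, $\tilde z\in Z$, have Hessians bounded by $2C_1/f(\xi)$ on $B$. Their minimum is $F$, so $F-C_1|\cdot-\xi|^2/f(\xi)$ is concave on $B$. In particular $H(\xi,s)\ge0$ for large $C_2$. At $\xi$ the minimum is attained by $\tilde z=z$. With $p=L\nabla\Phi(\xi)^Te$, it follows that
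\[
E(\eta)=F(\xi)+p\cdot(\eta-\xi)+\frac{C_1|\eta-\xi|^2}{f(\xi)}-F(\eta)
\]
is convex and nonnegative on $B$. Thus $E(\xi')$ is at most the average of $E$ over the ball of radius $s$ about $\xi'$, which is at most $2^m$ times its average over $B$. Since $\Phi$ has bounded second derivatives and $f\le C$, we conclude that
\[
P\le E(\xi')+\frac{Cs^2}{f(\xi)}\le2^m\big(F(\xi)-F_s(\xi)\big)+\frac{Cs^2}{f(\xi)}\le H(\xi,s).
\]

\emph{Proof of \eqref{eq:hess}.} By symmetry and the upper bound on the density, it is enough to estimate $\int\chi H(\cdot,s)\,d\xi$, where $\chi=f^+\psi$ on $Q$ and $\chi=0$ on $\R^m\setminus Q$. The second term of $H$ contributes at most $C_2s^2\int_Q\psi$. For the first term, the identity
\[
\int\chi(\xi)\big(2F(\xi)-F(\xi+v)-F(\xi-v)\big)d\xi=\int\big(\chi(\xi+v)-\chi(\xi)\big)\big(F(\xi+v)-F(\xi)\big)d\xi,
\]
averaged over $|v|\le2s$, gives
\begin{equation}\label{eq:parts}
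\int\chi\,(F-F_s)\,d\xi\le Cs\sup_{|v|\le2s}\|\chi(\cdot+v)-\chi\|_{L^1(\R^m)}.
\end{equation}
Each such $v$ is a sum of $4m$ vectors parallel to the axes, of length at most $s/2$. It therefore suffices to consider a translation by $0<\tau\le s/2$ along the $i$th axis. Let $\omega=\omega_{s/2}(f^+\psi)$. We claim that this translation changes $\chi$ by at most $3\omega+4\tau\int\chi$ in $L^1(\R^m)$.

The claim is clear if $\tau>1$. Otherwise, the pairs of points which both lie in $Q$ contribute at most $\omega$. The remaining pairs contribute the integrals of $\chi$ over the two slabs $\{\xi_i<\tau\}$ and $\{\xi_i>1-\tau\}$. For $0\le k<\lfloor1/\tau\rfloor$, let $m_k$ be the integral of $\chi$ over $\{k\tau\le\xi_i<(k+1)\tau\}$. Then $\min_km_k\le2\tau\int\chi$ and $\sum_k|m_{k+1}-m_k|\le\omega$, so $m_0\le\omega+2\tau\int\chi$. The opposite slab is treated in the same way, which proves the claim.

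Inserting the claim in \eqref{eq:parts} gives \eqref{eq:hess}. The last assertion of the lemma is the case $\psi=1$, since $\omega_{s/2}(f^\pm)\le Cs$.
\end{proof}

\end{document}
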